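# Two-Stage Submodular Maximization with Private Costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** In two-stage submodular maximization under a knapsack constraint, a buyer purchases articles within a budget. Each of $m$ categories then uses a subset of them that is independent in $k$ matroids and values it by a monotone submodular function. We ask how much is lost when each cost is known only to the seller of the article. Assuming that no single cost exceeds the budget, we give a randomized polynomial-time mechanism that makes at most one take-it-or-leave-it offer to each seller and never overspends. Its expected approximation factor is below $k+6.6$ for every $k\geqslant1$, and is $k+2+o(1)$ as $k\to\infty$. The factor previously stated for public costs exceeds $2k+2$. When the articles arrive online in random order, we obtain $k+18$. For fixed $k$, these results extend to all systems with a certain replacement property of matroid intersections. On this larger class, polynomially many queries cannot give a factor below $k$, even with public unit costs.

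**Key words:** two-stage submodular maximization; knapsack constraint; matroid; budget-feasible mechanism; posted price

## 1 Introduction

We study a buyer who assembles one collection of articles for several uses. There are $m$ categories and a set $V$ of $n$ articles. Category $j$ has a monotone submodular function $f_j:2^V\to\mathbf R_{\geqslant0}$ with $f_j(\varnothing)=0$. It may use any part of the collection that lies in $\mathcal I$, the family of common independent sets of $k\geqslant1$ matroids. The budget is $B>0$, and article $i$ has cost $c_i\in[0,B]$. The problem is

$$\mathrm{OPT}=\max_{S\subseteq V,\ c(S)\leqslant B}F(S),\qquad F(S)=\sum_{j=1}^m\ \max_{T\subseteq S,\ T\in\mathcal I}f_j(T).\tag{1}$$

An algorithm has *factor* $\rho$, or *ratio* $1/\rho$, if its expected value is at least $\mathrm{OPT}/\rho$.

The problem with unit costs goes back to Ref. [2]. For unit costs, replacement greedy has ratio $\frac12(1-\mathrm e^{-2})$ with one matroid [3] and $\frac1{k+1}(1-\mathrm e^{-(k+1)})$ with $k$ matroids [4]. Liu, Jin, Du, and Zhang [1] introduced general costs and stated the ratio $\frac1{2(k+1)}(1-\mathrm e^{-(k+1)})$. Their algorithm as printed needs a correction (see Example 1), but we keep the stated ratio as a benchmark.

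That algorithm ranks articles by gain per unit cost, so it must be told the costs. Suppose instead that each article belongs to a seller who alone knows its cost and may overstate it. How much does the buyer lose?

This is a question about budget-feasible mechanisms [5]. For a submodular objective, constant factors are known with bids [5–7], and posted prices are studied in Refs. [8–10]. However, $F$ is not submodular [2]. It is fractionally subadditive, but the mechanism of Ref. [11] for that class needs demand queries. The closest result is in Ref. [12]. It gives factor $O(p)$ for a single submodular function over a $p$-system, using the bids of a sample to estimate OPT. References [13, 14] treat a single additive function. We know of no earlier mechanism designed for Eq. (1) with several categories.

We show that private costs add only a constant to the factor of Ref. [4] for public unit costs. Our mechanisms never ask for a cost.

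- We obtain a factor below $k+6.6$ for all $k\geqslant 1$, and $k+2+o(1)$ as $k\to\infty$ (Theorem 1). For $k\geqslant4$, our guarantee is better than that of Ref. [1] for public costs.
- If every single article is known to be worth a vanishing fraction of OPT, our ratio tends to $\frac1{k+1}(1-\mathrm e^{-(1-1/\mathrm e)(k+1)})$ (Theorem 2). This limit exceeds the ratio of Ref. [1] for every $k\geqslant1$.
- If the articles are revealed online in random order, we obtain factor $k+18$ (Theorem 3).

The proofs use only a replacement property of $\mathcal I$ (Definition 2). Among systems with this property, the factor $k+2+o(1)$ is optimal up to an additive $2+o(1)$ (Theorem 4). We do not claim this optimality for matroid intersections themselves. For those, Ref. [15] gives a query lower bound of $(1/4-o(1))k$, already for finding the second-stage set of one category.

The main obstacle is that different categories have different greedy orders, so articles must replace one another. The gain of an article can then rise after its seller has refused an offer, and a second, higher offer would reward the refusal. We approach each seller once, at a random time. A refusal leaves the run unchanged, so this one offer samples the entire history of the article's gain. Each price is a fraction of a slowly refilled account, which removes the need to estimate OPT.

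Several ingredients are borrowed. Replacement gains come from Refs. [1, 3, 4], and the random choice of a best single article from Refs. [5, 6]. Our random discount is a form of the logarithmic allocation rule of Ref. [7]. Prices that adapt to earlier answers appear in Refs. [8–10]. The invariance of a run under rejected elements is used for distributed greedy algorithms in Ref. [16].

Section 2 collects definitions and known facts. Section 3 gives the mechanism and its analysis, Section 4 treats online arrivals and the lower bound, and Section 5 concludes.

## 2 Preliminary

We access the functions by value oracles and $\mathcal I$ by independence oracles. Operations on real numbers take unit time. We write $A+i=A\cup\{i\}$, $f(i\mid A)=f(A+i)-f(A)$, and $x^+=\max\{x,0\}$. Articles with $\{i\}\notin\mathcal I$ are discarded. Let $v_{\max}=\max_{i\in V}F(\{i\})$. We assume $v_{\max}>0$, since otherwise $\mathrm{OPT}=0$.

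**Definition 1** A *posted-price mechanism* makes at most one offer $p_i$ to each seller $i$. The offer depends only on public data, random choices, and earlier answers. The seller accepts if $p_i\geqslant c_i$ and is then paid $p_i$. The mechanism is *budget-feasible* if the payments total at most $B$ in every run.

For every outcome of the random choices, answering honestly is a dominant strategy and gives nonnegative profit. Such a mechanism is therefore universally truthful and individually rational. Our mechanisms also return sets $T_j\in\mathcal I$ of purchased articles, and all their guarantees hold for $\sum_jf_j(T_j)$.

**Definition 2** A nonempty down-closed family $\mathcal I$ has the *$k$-replacement property* if, for all $A,O\in\mathcal I$, there are sets $Y_o\subseteq A$, one for each $o\in O\setminus A$, such that

(1) $|Y_o|\leqslant k$ and $(A\setminus Y_o)+o\in\mathcal I$;

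(2) every element of $A$ lies in at most $k$ of the sets $Y_o$.

The following fact is from Ref. [17]; see also Proposition 1 of Ref. [1].

**Proposition 1** For independent sets $A,O$ of a matroid, there is a map $\pi:O\setminus A\to(A\setminus O)\cup\{\varnothing\}$ such that each $(A\setminus\pi(o))+o$ is independent and each element of $A$ has at most one preimage.

Given $k$ matroids with maps $\pi_1,\ldots,\pi_k$, let $Y_o$ consist of the elements among $\pi_1(o),\ldots,\pi_k(o)$. This shows that their intersection has the $k$-replacement property. From now on, $\mathcal I$ is any family with this property.

For $A\in\mathcal I$, define the *replacement gain*

$$\nabla_j(i,A)=\max\Big(\{0\}\cup\big\{f_j((A\setminus Y)+i)-f_j(A):\ Y\subseteq A,\ |Y|\leqslant k,\ (A\setminus Y)+i\in\mathcal I\big\}\Big).$$

When the gain is positive, *inserting* $i$ into $A$ means passing to a maximizing set $(A\setminus Y)+i$. Monotonicity and submodularity give $0\leqslant\nabla_j(i,A)\leqslant f_j(\{i\})$. The next inequality underlies Refs. [1, 3, 4], and we include a proof.

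**Proposition 2** For all $A,O\in\mathcal I$,

$$\sum_{o\in O}\nabla_j(o,A)\geqslant f_j(O)-(k+1)f_j(A).$$

**Proof** Order $A$, and let $\nu(i)\geqslant0$ be the marginal value of $i\in A$ over its predecessors. Then $\nu(A)=f_j(A)$, and submodularity gives $f_j(A\setminus Y)\geqslant\nu(A\setminus Y)$ for all $Y\subseteq A$. For $o\in O\setminus A$, it follows that

$$\nabla_j(o,A)\geqslant f_j(o\mid A\setminus Y_o)+f_j(A\setminus Y_o)-f_j(A)\geqslant f_j(o\mid A)-\nu(Y_o).$$

Sum over $o$, using $\sum_of_j(o\mid A)\geqslant f_j(O)-f_j(A)$ and $\sum_o\nu(Y_o)\leqslant k\nu(A)$. ■

**Remark 1** Computing a gain takes $O(n^k)$ queries. For $k$ matroids with separate oracles, a rule in the style of Ref. [18] is polynomial in $k$ as well. For each matroid in which $A+i$ is dependent, pick a $\nu$-lightest element of $A$ whose removal restores independence. Let $Y$ be the set of these elements, and use $(f_j((A\setminus Y)+i)-f_j(A))^+$ as the gain. For $i=o\in O\setminus A$, we have $\nu(Y)\leqslant\sum_\ell\nu(\pi_\ell(o))$. Hence Proposition 2, and everything below, remains valid.

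Replacement gains can increase during a run. This matters even with public costs.

**Example 1** Let $m=1$, and let $\mathcal I$ be the matchings of a path with edges $1,\ldots,N$ together with one isolated edge. Thus $k=2$. The function is additive. Path edge $i$ has value $N+i$ and cost $(4N)^i$. The isolated edge has value $3N$ and cost $B=(4N)^{N+1}$.

Algorithm 1 of Ref. [1] examines each article once, always choosing the largest gain per unit cost. At step $i\leqslant N$, this quotient is at least $(4N)^{-i}$ for edge $i$ and at most $3N(4N)^{-i-1}$ for every other unexamined edge. So the path edges are bought in order, each replacing its predecessor, and the isolated edge no longer fits. The maintained matching has value $2N$, so the final comparison returns the isolated edge alone.

Since $\mathrm{OPT}\geqslant N^2/2$, the ratio is at most $6/N$. The gap in the proof is in Lemma 1 of Ref. [1], which applies the greedy inequality to articles that have already been examined. Our algorithm lets purchased articles re-enter at no charge.

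## 3 Two-Stage Submodular Maximization with Posted Prices

Section 3.1 describes the pricing rule, and Section 3.2 bounds the value it obtains.

### 3.1 Algorithm

The parameters are $a,b,\eta>0$ with $a+b+\eta=1$, an accuracy $\varepsilon>0$, and an offer probability $q\in(0,1]$. We need $q<1$ only in Section 4. Put

$$\sigma=\eta\,(1-\mathrm e^{-q/\eta}),\qquad\alpha=\frac{k+1}{1-\mathrm e^{-\sigma(k+1)}},\qquad\beta=\frac{\ln(1/a)}b.$$

The algorithm is given a number $v\geqslant v_{\max}$. For $t\in[0,1]$, define

$$w(t)=\mathrm e^{-\sigma(k+1)(1-t)},\qquad H=\frac v{\alpha b},\qquad r(t)=\eta+\frac{\sigma v\,w(t)}H.$$

Direct integration gives

$$\int_0^1\sigma w(t)\,\mathrm dt=\frac1\alpha,\qquad\int_0^1r(t)\,\mathrm dt=\eta+b=1-a.\tag{2}$$

Payments come from an account that starts with $aB$ and is refilled at rate $Br(t)$. All choices among insertions follow a fixed lexicographic rule.

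**Algorithm 1 Paced replacement pricing**

1. Set $S\leftarrow\varnothing$ and $T_j\leftarrow\varnothing$ for all $j$.
2. For each $i\in V$, draw $t_i,x_i\in[0,1]$ uniformly and independently, and set $z_i\leftarrow1-\mathrm e^{-x_i/\eta}$.
3. For each $i$ with $x_i\leqslant q$, in increasing order of $t_i$, execute Lines 4–8.
4. Set $g_i\leftarrow\sum_j\nabla_j(i,T_j)$ and $y_i\leftarrow z_iw(t_i)g_i$.
5. Set $W\leftarrow B\big(a+\int_0^{t_i}r(t)\,\mathrm dt\big)-\sum_{i'\in S}p_{i'}$.
6. Offer $p_i\leftarrow Wy_i/(H+y_i)$. If the seller refuses, skip Lines 7 and 8.
7. Add $i$ to $S$, and insert $i$ into every $T_j$ with $\nabla_j(i,T_j)>0$.
8. While some $i'\in S$ and some $j$ satisfy $\nabla_j(i',T_j)>\varepsilon v/(mn)$, insert $i'$ into $T_j$.
9. Return $S,T_1,\ldots,T_m$.

The value $\sum_jf_j(T_j)$ never decreases and is at most $nv$. Line 8 therefore makes at most $mn^2/\varepsilon$ insertions in total. For fixed parameters, the running time is polynomial for each fixed $k$. By Remark 1, it is also polynomial in $k$ for matroid intersections.

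### 3.2 Analysis

Let $S^*$ be optimal for Eq. (1), with second-stage sets $S_j^*\subseteq S^*$. Almost surely the times $t_i$ are positive and distinct. We use the following notation.

- $S(t)$, $T_j(t)$, and $W(t)$ are the purchased set, the second-stage sets, and the account balance after all events up to time $t$. Together they form the *state* at time $t$.
- $X(t)=\sum_jf_j(T_j(t))$ is the current value.
- $G_i(t)=\sum_j\nabla_j(i,T_j(t))\in[0,v]$ is the current gain of article $i$.
- $\theta(t)=Hr(t)/W(t)$.
- $u_i=(1-z_i)w(t_i)g_i$ if $i$ is purchased, and $u_i=0$ otherwise.

The weighted gain of a purchased article splits as $w(t_i)g_i=y_i+u_i$, with both terms nonnegative. We first bound the sum of the terms $y_i$.

**Lemma 1** Algorithm 1 is budget-feasible, and in every run

$$\sum_{i\in S(1)}y_i\geqslant B\int_0^1\theta(t)\,\mathrm dt-H\ln\frac1a.$$

**Proof** A purchase multiplies the balance by $H/(H+y_i)$, and $y_i\leqslant v$. Hence $W(t)\geqslant aB\,(H/(H+v))^n>0$. In particular, $\theta$ is uniformly bounded. By Eq. (2), the account receives exactly $B$ in total. Thus the payments are less than $B$, and $W(1)\leqslant B$.

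Between purchases, $\ln W(t)$ has derivative $Br(t)/W(t)=B\theta(t)/H$. At the purchase of $i$, it drops by $\ln(1+y_i/H)\leqslant y_i/H$. Therefore

$$\ln\frac1a\geqslant\ln\frac{W(1)}{aB}\geqslant\frac BH\int_0^1\theta(t)\,\mathrm dt-\frac1H\sum_{i\in S(1)}y_i.\qquad■$$

The next three lemmas bound the terms $u_i$.

**Lemma 2** In every run and at every time $t$,

$$\sum_{o\in S^*\setminus S(t)}G_o(t)\geqslant\mathrm{OPT}-(k+1)X(t)-\varepsilon v.$$

**Proof** Apply Proposition 2 with $A=T_j(t)$ and $O=S_j^*$, and sum over $j$. Gains are nonnegative, so $\sum_{o\in S^*}G_o(t)\geqslant\mathrm{OPT}-(k+1)X(t)$. By Line 8, each $o\in S(t)$ has $G_o(t)\leqslant\varepsilon v/n$. Removing these terms loses at most $\varepsilon v$. ■

**Lemma 3** Let $x$ be uniform on $[0,1]$ and let $z=1-\mathrm e^{-x/\eta}$. For all $g,d\geqslant0$,

$$\mathbf E\big[(1-z)\,g\,\mathbf 1\{x\leqslant q,\ \eta zg\geqslant d\}\big]=(\sigma g-d)^+.$$

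**Proof** Both sides vanish if $g=0$, so let $g>0$. The event $x\leqslant q$ is the event $z\leqslant\sigma/\eta$. On $[0,\sigma/\eta]$, the density of $z$ is $\eta/(1-z)$. The expectation is therefore $\eta g\,(\sigma/\eta-d/(\eta g))^+$. ■

The following lemma is the key step. It shows that one offer accounts for the gain of an article at all times when it is unpurchased, including the times after a refusal.

**Lemma 4** For every article $o$,

$$\mathbf E[u_o]\geqslant\int_0^1\mathbf E\Big[\mathbf 1\{o\notin S(t)\}\big(\sigma w(t)G_o(t)-c_o\theta(t)\big)\Big]\,\mathrm dt.$$

**Proof** Consider the *shadow run*, which omits the iteration of $o$ and keeps all parameters and all other random choices. Let $\widetilde G_o(t)$ and $\widetilde\theta(t)$ be computed from its state. These two functions are independent of $(t_o,x_o)$. An iteration without a purchase changes nothing, which has two consequences.

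(i) Almost surely, the real state just before $t_o$ equals the shadow state at $t_o$.

(ii) If $o\notin S(t)$, the real and shadow states at time $t$ are equal.

Suppose that $o$ receives an offer, and let $W$ be the balance at that moment. By (i), $g_o=\widetilde G_o(t_o)$ and $Hr(t_o)/W=\widetilde\theta(t_o)$. Since $z_o\leqslant\sigma/\eta$ and $g_o\leqslant v$,

$$H+y_o\leqslant H+\frac{\sigma v\,w(t_o)}\eta=\frac{Hr(t_o)}\eta.$$

It follows that $p_o\geqslant\eta y_o/\widetilde\theta(t_o)$. Thus $o$ is purchased whenever

$$x_o\leqslant q\quad\text{and}\quad\eta z_o\,w(t_o)\widetilde G_o(t_o)\geqslant c_o\widetilde\theta(t_o).$$

Condition on $t_o=t$ and on the random choices of the other articles. Apply Lemma 3 with $g=w(t)\widetilde G_o(t)$ and $d=c_o\widetilde\theta(t)$. Since $t_o$ is uniform and independent of the shadow run, averaging gives

$$\mathbf E[u_o]\geqslant\int_0^1\mathbf E\Big[\big(\sigma w(t)\widetilde G_o(t)-c_o\widetilde\theta(t)\big)^+\Big]\,\mathrm dt.$$

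Now fix $t$ and view both runs on the original probability space. The positive part above is nonnegative, so multiplying it by $\mathbf 1\{o\notin S(t)\}$ cannot increase it. On this event, (ii) gives $\widetilde G_o(t)=G_o(t)$ and $\widetilde\theta(t)=\theta(t)$. Using $x^+\geqslant x$ completes the proof. ■

Combining the lemmas makes both $\theta$ and the intermediate values $X(t)$ cancel.

**Corollary 1** Algorithm 1 satisfies

$$\mathrm{OPT}\leqslant\alpha\,\mathbf E[X(1)]+(\beta+\varepsilon)v.$$

**Proof** The function $X$ is a step function with $X(0)=0$. It jumps only at purchases, and by at least $g_i$ at the purchase of $i$. Since $w(1)=1$ and $w'=\sigma(k+1)w$, integration by parts yields

$$X(1)\geqslant\sum_{i\in S(1)}y_i+\sum_{i\in V}u_i+\sigma(k+1)\int_0^1w(t)X(t)\,\mathrm dt.\tag{3}$$

Sum Lemma 4 over $o\in S^*$. Using Lemma 2, $c(S^*)\leqslant B$, and $u_i\geqslant0$, we get

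$$\mathbf E\Big[\sum_{i\in V}u_i\Big]\geqslant\int_0^1\mathbf E\Big[\sigma w(t)\big(\mathrm{OPT}-\varepsilon v-(k+1)X(t)\big)-B\theta(t)\Big]\,\mathrm dt.\tag{4}$$

Take expectations in Inequality (3), and substitute Lemma 1 and Inequality (4). By Eq. (2),

$$\mathbf E[X(1)]\geqslant\frac{\mathrm{OPT}-\varepsilon v}\alpha-H\ln\frac1a=\frac{\mathrm{OPT}-(\beta+\varepsilon)v}\alpha.\qquad■$$

**Theorem 1** Let $\mathcal I$ have the $k$-replacement property, and let all costs lie in $[0,B]$. There is a randomized budget-feasible posted-price mechanism for Eq. (1) whose factor is

(1) less than $k+6.6$ for every $k\geqslant1$;

(2) less than $2(k+1)$ for every $k\geqslant4$;

(3) at most $k+2+O\big(\sqrt{(\ln k)/k}\big)$ as $k\to\infty$.

It runs in polynomial time for fixed $k$, and in time polynomial also in $k$ for an intersection of $k$ matroids given by separate oracles.

**Proof** Set $q=1$, $v=v_{\max}$, and $\rho=\alpha+\beta+\varepsilon$. With probability $\alpha/\rho$, run Algorithm 1. Otherwise offer $B$ for an article of value $v_{\max}$ and give it to every category. By Corollary 1, the expected value is at least $\mathrm{OPT}/\rho$.

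It remains to choose the parameters. We have

$$\alpha=k+1+\frac{k+1}{\mathrm e^{\sigma(k+1)}-1},\tag{5}$$

and for fixed $\sigma$ the last term decreases with $k$.

Take $a=b=\eta=1/3$ and $\varepsilon=0.01$. Then $\sigma>0.316$ and $\beta+\varepsilon=3\ln3+0.01<3.31$. The last term of Eq. (5) is below $2.27$ for $k\geqslant1$ and below $1.3$ for $k\geqslant4$. Hence $\rho<k+6.6$ always, and $\rho<k+5.61<2(k+1)$ for $k\geqslant4$.

For large $k$, take $\eta=2\ln(k+1)/(k+1)$, $b=\sqrt\eta$, $a=1-\eta-\sqrt\eta$, and $\varepsilon=1/k$. Then $\sigma\geqslant3\eta/4$, so $\mathrm e^{\sigma(k+1)}\geqslant(k+1)^{3/2}$ and $\alpha=k+1+O(k^{-1/2})$. Moreover,

$$\beta=\frac{-\ln(1-\eta-\sqrt\eta)}{\sqrt\eta}=1+O(\sqrt\eta).$$

Using the better available choice for each $k$ proves all three claims. ■

**Theorem 2** Under the assumptions of Theorem 1, suppose that the buyer knows a number $\delta\in(0,1/4)$ with $v_{\max}\leqslant\delta\,\mathrm{OPT}$. Then Algorithm 1, with suitable parameters, has ratio at least

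$$\Big(1-O\big(\sqrt\delta\,\ln\tfrac1\delta\big)\Big)\,\frac{1-\mathrm e^{-(1-1/\mathrm e)(k+1)}}{k+1},$$

where the implied constant is absolute.

**Proof** Take $q=\varepsilon=1$, $v=v_{\max}$, $a=b=\sqrt\delta$, and $\eta=1-2\sqrt\delta$. Corollary 1 gives

$$\mathbf E[X(1)]\geqslant\Big(1-\delta-\tfrac12\sqrt\delta\,\ln\tfrac1\delta\Big)\frac{\mathrm{OPT}}\alpha.$$

Here $\sigma\geqslant\eta(1-1/\mathrm e)$. By concavity of $1-\mathrm e^{-x}$, we have $1/\alpha\geqslant\eta\,(1-\mathrm e^{-(1-1/\mathrm e)(k+1)})/(k+1)$. ■

By the same concavity, the limiting ratio is at least $2(1-1/\mathrm e)>1.26$ times the ratio stated in Ref. [1]. For $k=1$, the two ratios are about $0.359$ and $0.216$.

**Remark 2** In the model of Ref. [12], $m=1$ and the set of paid sellers must itself be independent. Theorems 1 and 2 also hold there: treat each acceptance as an option, and buy only the final set $T_1$. The run depends on a seller's cost only through one answer, so honesty remains dominant. For monotone functions over $k$ matroids, this sharpens the factor $O(k)$ of Ref. [12] to $k+2+o(1)$.

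## 4 Online Arrivals and a Lower Bound

### 4.1 Online arrivals

In the online model, the buyer initially knows $n$, $m$, $k$, and $B$. The articles arrive in uniformly random order, and queries may involve only articles that have arrived. An offer can be made only on arrival, and purchases are final. The sets $T_j$ may be revised within the purchased collection.

**Theorem 3** Under the assumptions of Theorem 1, the online model admits a randomized budget-feasible posted-price mechanism with factor less than $k+18$ for every $k\geqslant1$. The running time is as in Theorem 1.

**Proof** Give each article an independent random label on arrival, use the labels for all tie-breaking, and condition on them. Rank the articles by decreasing $F(\{i\})$. Draw $n$ uniform numbers in $[0,1]$, sort them, and assign them to the arrivals in order. The resulting times $s_i$ are independent and uniform.

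The articles with $s_i\leqslant1/2$ form a sample and receive no offer. Let $J$ be the rank of the best sampled article, and let $v$ be its value. If the sample is empty, put $J=n$ and $v=0$. Let $V'$ be the set of articles with rank greater than $J$. Membership in $V'$ can be decided on arrival for all later articles.

If $v=0$, buy nothing. Otherwise run Algorithm 1 with this $v$ and $q=1/2$ on the unsampled articles of $V'$. Use $t_i=2s_i-1$, and draw $x_i$ uniformly from $[0,1/2]$. Keep the original $n$ in Line 8, which only strengthens Lemma 2. Let $X$ be the value obtained.

Conditioned on $J$, the times of the articles in $V'$ are still independent and uniform. Each of these articles is sampled with probability $1/2$, which has the same effect as the event $x_i>q$ in Algorithm 1. Hence Corollary 1 applies to $V'$, and its optimum $\mathrm{OPT}'$ satisfies

$$\mathrm{OPT}'\leqslant\alpha\,\mathbf E[X\mid J]+(\beta+\varepsilon)v_{\max}.$$

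This also holds when $V'=\varnothing$ or $v=0$, since then $\mathrm{OPT}'=0$.

Deleting one article lowers $F$ by at most $v_{\max}$, so $\mathrm{OPT}\leqslant\mathrm{OPT}'+Jv_{\max}$. Also $\Pr[J\geqslant\ell]\leqslant2^{-(\ell-1)}$, so $\mathbf E[J]\leqslant2$. Thus

$$\mathrm{OPT}\leqslant\alpha\,\mathbf E[X]+(\beta+\varepsilon+2)v_{\max}.$$

The classical secretary rule [19] selects the top-ranked article with probability at least $1/\mathrm e$. Offering $B$ for the selected article therefore yields expected value at least $v_{\max}/\mathrm e$. Put $\rho=\alpha+\mathrm e(\beta+\varepsilon+2)$. Run the procedure above with probability $\alpha/\rho$, and the secretary rule otherwise. The resulting factor is $\rho$.

Finally, take $\eta=1/4$, $a=b=3/8$, and $\varepsilon=0.01$. Then $\sigma>0.216$, so Eq. (5) gives $\alpha<k+4.71$. Since $\beta<2.62$, we obtain $\rho<k+4.71+12.6<k+18$. ■

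### 4.2 Lower bound

The following construction adapts the hidden-set argument used for $k$-extendible systems in Ref. [20].

**Theorem 4** Fix $k\geqslant2$ and $\rho<k$. No randomized algorithm making polynomially many queries has factor $\rho$ for Eq. (1) on all systems with the $k$-replacement property. This holds even for $m=1$, $f_1(T)=|T|$, and public unit costs.

**Proof** For a large integer $s\geqslant k$, let $n=s^3$, $B=ks$, and $d=\lceil\sqrt s\,\rceil$. Choose $P\subseteq V$ uniformly among the sets of size $ks$. Put $\omega(i)=1$ for $i\in P$ and $\omega(i)=k$ otherwise, and define

$$\mathcal I_P=\{T\subseteq V:\ |T|\leqslant s\ \text{ or }\ \omega(T)\leqslant ks-(k-1)d\}.$$

This family is down-closed, and each member has weight at most $ks$. Subsets of $P$ show that $\mathrm{OPT}\geqslant ks-(k-1)d$.

To check the replacement property, let $A,O\in\mathcal I_P$. If $|A|<s$, take every $Y_o$ empty. Otherwise place $A$ on a cycle, and assign to the elements $o\in O\setminus A$ successive arcs $Y_o$ of $\omega(o)$ elements. Their total length is at most $ks\leqslant k|A|$, so each element lies in at most $k$ arcs. Replacing $Y_o$ by $o$ increases neither cardinality nor weight, so it preserves membership in $\mathcal I_P$.

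If $T\in\mathcal I_P$ and $|T|>s$, then $|T|\leqslant ks$. Moreover, $\omega(T)=k|T|-(k-1)|T\cap P|$ forces $|T\cap P|>d$. For a fixed set $Q$ with $|Q|\leqslant ks$,

$$\Pr[|Q\cap P|\geqslant d]\leqslant\binom{ks}d\Big(\frac{ks}n\Big)^d\leqslant\Big(\frac{k^2}s\Big)^d,$$

which is smaller than every inverse polynomial in $n$ for large $s$.

Fix the random choices of the algorithm, and run it on the uniform matroid of rank $s$. With probability $1-o(1)$ over $P$, neither its output $S$ nor any of its queries of size at most $ks$ meets $P$ in more than $d$ elements. In that event, it receives the same answers on $\mathcal I_P$ and returns the same $S$, with $F(S)\leqslant s$.

Since $F(S)\leqslant ks$ always, averaging gives a set $P$ for which the expected value is at most $(1+o(1))s$. As $\mathrm{OPT}\geqslant(k-o(1))s$, the claim follows. ■

## 5 Conclusion

Two-stage monotone submodular maximization with a knapsack and $k$ matroids can be approximated within $k+O(1)$ without asking for any cost. One offer per seller suffices, even when the articles arrive online in random order. For $k\leqslant3$, our guarantee improves on the ratio stated in Ref. [1] only under the small-value assumption of Theorem 2. We leave open the best additive constant, and whether a deterministic truthful polynomial-time mechanism can reach factor $k+O(1)$.
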